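# Weight-Decay Tolerance of Operation Tables: XOR Is Extremal for Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer network started near the origin collapses to zero unless the data drive it faster than weight decay shrinks it. Wang et al. (2026) describe this threshold for modular addition by diagonalizing its probability signatures, which a general operation table does not allow. We ask which table tolerates the most weight decay, and which the least. Let $P$ be the alphabet size and $D$ the width. For every training distribution with uniform pairwise marginals, we prove that the normalized critical weight decay at vanishing initialization is at most $(1+o(1))\sqrt{\tfrac23\log(PD)}$ with high probability. XOR attains this bound, and addition modulo an odd number falls short by a factor $\sqrt2$. Every Latin square tolerates at least an absolute constant, and a random Latin square tolerates at most a constant. XOR also maximizes every expected Taylor coefficient of the early loss decrease. The first coefficient that distinguishes Latin squares counts their $2\times2$ subsquares. As a result, collision-free random labels start ahead of modular addition, although they tolerate less weight decay.

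## 1 Introduction

Small algebraic tasks make it possible to ask how the structure of a dataset shapes training. Weight decay has been central to these tasks since the discovery of grokking (Power et al., 2022). Wang et al. (2026) give it a precise role. At small initialization, each neuron follows a quadratic differential equation whose coefficients are the *probability signatures* of the data. The neuron survives if the undamped equation blows up before a deadline set by the weight decay.

For modular addition and XOR, the signatures commute and this equation splits into independent three-variable systems. The same paper introduces a third table, a "bijective noise" whose rows and columns are permutations. All three tables are Latin squares. Thus none has label collisions, and the paper's formula for the early loss slope does not distinguish such tables of equal size.

This suggests an extremal problem for the map

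$$
\text{operation table}\quad\longmapsto\quad\text{largest weight decay that the network survives}.
$$

Could some table with noncommuting signatures outperform every group? How low can the threshold be? Does noise keep its early advantage once collisions are removed?

We answer all three questions.

- **The maximum.** We prove a tail bound on the threshold for every distribution with uniform pairwise marginals. Its exponent is optimal, and XOR attains it (Theorems 1 and 4).
- **The minimum.** Every Latin square has a threshold bounded below by an absolute constant. Random Latin squares attain this order (Theorems 3 and 4).
- **The early loss.** XOR is fastest at every order in time. Latin squares first separate at third order, where random ones are ahead of modular addition (Theorem 5).

## 2 Related Work

**Small initialization.** The reduction to independent neurons that ascend a correlation function is standard; see Kunin et al. (2025). Signatures were introduced by Yao and Xu (2025), and the survival criterion we use is that of Wang et al. (2026). He et al. (2026a) analyze frequency competition for modular addition, and He et al. (2026b) treat group composition. Yarotsky et al. (2026a,b) develop diagram expansions of the loss and study scalar blow-up times for diagonal tensor targets. These analyses use a diagonal or representation-theoretic form of the target. Gu et al. (2026) study grokking on more general Latin squares. We know of no earlier bound on the survival threshold, valid for all Latin squares, that improves on the deterministic $O(\sqrt P)$ in our normalization.

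**Random matrices and diagrams.** Theorem 1 is a nonlinear analogue of the noncommutative Khintchine inequality, in which commuting coefficients are also the extreme case. Our diagram estimate follows ideas of Buchholz (2001) and Mingo and Speicher (2012). Bandeira et al. (2022) study the linear inequality for group tables. Flattening bounds for polynomials of fixed degree appear in Deng et al. (2022), who apply them to tree expansions of random-data equations, and in Bandeira et al. (2025). A sharp blow-up time requires control of all degrees with the correct exponential rate. Lemma 3 supplies this step.

**Random Latin squares.** We use the estimates of Kwan and Sudakov (2018) and Allsop and Morris (2026), together with the selector theorem of Park and Pham (2024). These enter only in the statements about random squares.

## 3 Preliminaries

### 3.1 Settings

Let $\Omega$ be an alphabet of size $P\ge2$, and put $n=P-1$. A distribution $\pi$ of examples $(X,Y,Z)\in\Omega^3$ is **balanced** if each pair of its coordinates is uniform on $\Omega^2$. This is the hypothesis of Theorem 1 of Wang et al. (2026). It holds for the full table of any Latin square, and for mixtures of such tables.

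**Model.** The network is

$$
f(x,y)=\sum_{d=1}^D w_d\,\sigma(u_{d,x}+v_{d,y}),\qquad u_d,v_d,w_d\in\mathbb R^P.
$$

We assume $\sigma\in C^3(\mathbb R)$, $\sigma(0)=0$ and $c_2=\sigma''(0)>0$, as holds for GELU. With cross-entropy loss $L$, the parameters follow

$$
\dot\Theta=-\nabla L(\Theta)-\lambda\Theta,\qquad \Theta(0)=\epsilon G,
$$

where $G$ has independent standard Gaussian entries.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The letter $C$ denotes an absolute constant that may change between occurrences.

### 3.2 Signature flow and tolerance

The joint signature is $\Phi_x(y,z)=\mathbb P(Y=y,Z=z\mid X=x)$. For balanced $\pi$, the matrices $S_x=P\Phi_x$ are doubly stochastic and sum to the all-ones matrix. On $\mathcal H=\mathbf 1^\perp\subset\mathbb R^P$, define the trilinear form

$$
T(u,v,w)=P^{-1/2}\sum_x u_x\,v^\top S_xw.
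$$

For $\theta=(u,v,w)\in\mathcal H^3$, put $F(\theta)=T(u,v,w)$. The **signature flow** is

$$
\theta'(s)=\nabla F(\theta(s)),\qquad\theta(0)=g. \tag{1}
$$

Let $s^\star(g)\in(0,\infty]$ be its blow-up time. We call $\Lambda(g)=1/s^\star(g)$ the **tolerance** of the neuron. In probabilities and expectations, $g$ is standard Gaussian on $\mathcal H^3$.

Projecting the $D$ neurons of $G$ onto $\mathcal H^3$ gives independent copies $g_1,\dots,g_D$ of $g$. Set

$$
\Lambda_D=\max_{d\le D}\Lambda(g_d),\qquad\kappa=c_2P^{-3/2}.
$$

The next statement transfers the criterion of Wang et al. to the untruncated network.

**Proposition 1 (Critical weight decay).** *Fix a balanced $\pi$, the width $D$, the seed $G$ and a number $\mu>0$. Let $\lambda=\epsilon\kappa\mu$. For all sufficiently small $\epsilon$:*

*(a) If $\mu>\Lambda_D$, then $\Theta(t)\to0$, and so $L(\Theta(t))\to\log P$.*

*(b) If $\mu<\Lambda_D$, then $\limsup_{t\to\infty}L(\Theta(t))<\log P$.*

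*Proof.* See Appendix A.1.

The critical weight decay is therefore $\epsilon\kappa\Lambda_D$, and it depends on the table only through $\Lambda_D$.

## 4 Theoretical Analysis

Our main theorem assumes no algebraic structure.

**Theorem 1 (Universal upper bound).** *For each $\eta\in(0,1)$ there is a constant $C_\eta$ such that, for every $P$, every balanced $\pi$ and every $\mu>0$,*

$$
\mathbb P\big(\Lambda(g)\ge\mu\big)\le C_\eta\,(P-1)\,e^{-(3/2-\eta)\mu^2}.
$$

*Hence, for each $\delta>0$, the bound $\Lambda_D\le(1+\delta)\sqrt{\tfrac23\log(PD)}$ holds with probability tending to one as $PD\to\infty$, uniformly in $\pi$.*

*Proof.* See Appendix A.4.

The proof uses one property of $T$. Its three **flattenings**, such as the map $u\mapsto T(u,\cdot,\cdot)$ from $\mathcal H$ to $\mathcal H\otimes\mathcal H$, have norm at most one. The theorem holds for any real 3-tensor with this property, with $P-1$ replaced by $\max(1,\|T\|_F^2)$.

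### 4.1 Comparison with XOR

In the Walsh basis, the form for XOR is a sum of $n$ copies of the scalar form $uvw$ in separate variables. We compare every other table with it.

A **diagram** is a nonempty finite connected multigraph with three half-edges at each vertex, colored $u$, $v$ and $w$. Edges join half-edges of equal color, and some half-edges may remain free. To evaluate a diagram, place $T$ at each vertex, contract along the edges, and insert the corresponding component of $g$ at each free half-edge. An expression $Q_T(g)$ is **positive** if it is a finite combination of diagrams with nonnegative coefficients that do not depend on $T$.

**Lemma 1 (Comparison).** *Let $Q_T$ be positive. Let $Q_\circ$ be the same expression for the scalar form $uvw$, and let $\gamma\sim N(0,I_3)$. For every balanced $\pi$,*

$$
\mathbb E\,Q_T(g)\le n\,\mathbb E\,Q_\circ(\gamma),
$$

*with equality for XOR.*

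*Proof.* See Appendix A.2.

### 4.2 From finitely many orders to the whole flow

Lemma 1 bounds moments of the Taylor coefficients of (1). These bounds cannot simply be summed, because rare large initializations blow up arbitrarily early.

We therefore use Lemma 1 only for a bounded number of coefficients. Each later coefficient is a Lipschitz function of $g$ on the set where its predecessors are controlled. A sign symmetry centers it, and Gaussian concentration controls it in turn. The $k$-th step loses a factor of order $\sqrt k$, while integration in time gains a factor $1/k$. This preserves the exponential rate.

The same argument gives a bound adapted to the data. Let $H(\theta)=\nabla^2F(\theta)$, which is linear in $\theta$, and define

$$
h=\mathbb E\|H(g)\|,\qquad h_*=\max_{|a|=1}\|H(a)\|.
$$

**Theorem 2 (Control by the initial Hessian).** *For every balanced $\pi$ and every $\beta\ge2$,*

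$$
\mathbb P\big(\Lambda(g)>8h+4\beta h_*\big)\le2e^{-\beta^2/2}.
$$

*Proof.* See Appendix A.3.

### 4.3 A lower bound for all Latin squares

**Theorem 3 (Universal lower bound).** *There is an absolute constant $c>0$ such that every Latin square of order $P$ satisfies $\mathbb P(\Lambda(g)<c)\le C/P$.*

*Proof.* See Appendix A.5.

A long-lived trajectory must pass through points where the gradient is small. Such points have exponentially small Gaussian measure. Since (1) preserves volume, few trajectories can do this.

## 5 Sharpness on Three Families of Tables

**Theorem 4 (XOR, addition and random squares).** *Let $P\to\infty$, with $D=D(P)\ge1$.*

*(a) For XOR, with $P$ a power of two,*

$$
\Lambda_D\big/\sqrt{\log(PD)}\to\sqrt{2/3}\quad\text{in probability}.
$$

*(b) For addition modulo an odd $P$,*

$$
\Lambda_D\big/\sqrt{\log(PD)}\to\sqrt{1/3}\quad\text{in probability}.
$$

*(c) For a uniformly random Latin square and $D\le\exp(P^{1/3})$, we have $c\le\Lambda_D\le C$ with probability tending to one.*

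*Proof.* See Appendices A.6 and A.7.

Part (a) shows that the exponent $3/2$ in Theorem 1 is optimal. Part (c) shows that Theorem 3 has the right order. The gap between (a) and (b) arises because a real character occupies one real dimension, whereas a conjugate pair of characters occupies two.

## 6 Application: Early Noise Without Collisions

Wang et al. (2026) attribute the early advantage of noisy labels to collisions within rows and columns. Latin squares have none, so we look at higher orders in time.

Take $\lambda=0$ and $s<1/\Lambda_D$. By Appendix A.1, at time $t=s/(\epsilon\kappa)$,

$$
\log P-L=\epsilon^3\kappa\sum_dF\big(\theta(s;g_d)\big)+o(\epsilon^3).
$$

We accordingly measure the early loss decrease per neuron by

$$
\ell_k=\mathbb E\left[\frac{d^k}{ds^k}F(\theta(s))\Big|_{s=0}\right].
$$

An **intercalate** of a Latin square is a $2\times2$ subarray containing only two symbols.

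**Theorem 5 (Early loss decrease).** *Let $\ell_k^\circ$ be the value of $\ell_k$ for the scalar form $uvw$. Every balanced $\pi$ satisfies $\ell_k\le(P-1)\ell_k^\circ$ for all $k$, and XOR attains all these bounds. The even coefficients vanish. For a Latin square with $N_2$ intercalates,*

$$
\ell_1=3(P-1),\qquad\ell_3=72(P-1)+\frac{144\,N_2}{P^2}.
$$

*Proof.* See Appendix A.8.

An intercalate in rows $x\ne x'$ of the addition table requires $2(x-x')=0$. Thus addition modulo an odd number has none, and it minimizes $\ell_3$ among Latin squares of its order. A random Latin square has $N_2\ge(1-o(1))P^2/4$ with high probability (Kwan and Sudakov, 2018, Theorem 1). Its $\ell_3$ is therefore larger by at least $36-o(1)$.

The bijective noise table of Wang et al., with $P=113$, is also strictly ahead of addition. Its rows $0,1$ and columns $3,79$ form the intercalate $\begin{pmatrix}9&11\\11&9\end{pmatrix}$.

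The advantage guaranteed for random squares is small, of relative size $1/P$ in $\ell_3$, and it does not predict survival. By Theorem 4, for $D\le\exp(P^{1/3})$ there is a range

$$
C<\mu<(1-\delta)\sqrt{\tfrac13\log(PD)}
$$

in which, with high probability, the network survives on addition and collapses on a random Latin square.

## 7 Conclusion and Discussion

Probability signatures control the weight-decay threshold even when they do not commute. Over Latin squares, the normalized threshold ranges from a constant to $(1+o(1))\sqrt{\tfrac23\log(PD)}$. Random squares lie at the lower end and XOR at the upper end.

**Limitations.** The link to the network takes $\epsilon\to0$ before $P$ or $D$ grows, and it concerns gradient flow. Subsampled tables and independently corrupted labels are generally not balanced. Survival means that the loss stays below chance level, and we make no claim about generalization. The minimum tolerance is determined only up to a constant factor.

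## Appendix A: Proofs and Additional Details

### A.1 Proof of the critical weight decay

Let $\bar f$ be the mean logit, and let $a^\circ$ denote the projection of $a$ onto $\mathcal H$. Then

$$
L=\log P-\mathbb E_\pi[f_Z-\bar f]+\mathbb E_\pi\log\Big(P^{-1}\sum_ke^{f_k-\bar f}\Big).
$$

Since $f=O(|\Theta|^2)$, the last term is $O(|\Theta|^4)$ and its gradient is $O(|\Theta|^3)$.

Each neuron contributes $\mathbb E_\pi[\sigma(u_X+v_Y)w^\circ_Z]$ to $\mathbb E_\pi[f_Z-\bar f]$. By balance, $w_Z^\circ$ is orthogonal to every function of $X$ alone or of $Y$ alone. The quadratic Taylor polynomial of $\sigma$ therefore contributes only

$$
c_2\,\mathbb E_\pi[u_X^\circ v_Y^\circ w_Z^\circ]=\kappa\, T(u^\circ,v^\circ,w^\circ).
$$

With $\mathcal F(\Theta)=\sum_dT(u_d^\circ,v_d^\circ,w_d^\circ)$, we obtain

$$
L=\log P-\kappa\mathcal F+O(|\Theta|^4),\qquad\nabla L=-\kappa\nabla\mathcal F+O(|\Theta|^3).
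$$

The rescaled parameters $\vartheta(\tau)=\epsilon^{-1}\Theta(\tau/(\epsilon\kappa))$ satisfy

$$
\vartheta'=\nabla\mathcal F(\vartheta)-\mu\vartheta+O(\epsilon|\vartheta|^3).
$$

As $\epsilon\to0$, they converge to the solution without the error term, uniformly on compact subintervals of its lifespan. The case $\mu=0$ gives the expansion in Section 6. For $\mu>0$, the means of the limiting weights decay like $e^{-\mu\tau}$, and the centered part of neuron $d$ is

$$
e^{-\mu\tau}\,\theta\big((1-e^{-\mu\tau})/\mu;\ g_d\big).
$$

If $\mu>\Lambda_D$, the limiting solution tends to zero. For small $\epsilon$, the true solution therefore enters a fixed small ball on which $\langle\vartheta,\vartheta'\rangle\le-\frac\mu2|\vartheta|^2$. It then converges to zero.

If $\mu<\Lambda_D$, the limiting solution blows up. It satisfies $\frac12(|\vartheta|^2)'=3\mathcal F-\mu|\vartheta|^2$. Hence $\mathcal F>\frac\mu2|\vartheta|^2$ at some time, since otherwise its growth would be at most exponential. At that time, for small $\epsilon$,

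$$
L+\tfrac\lambda2|\Theta|^2=\log P-\epsilon^3\kappa\big(\mathcal F(\vartheta)-\tfrac\mu2|\vartheta|^2\big)+O(\epsilon^4)<\log P.
$$

The left side never increases, which proves (b). ∎

We will also use an elementary fact about cubic forms.

**Lemma 2.** *Let $F$ be any cubic form, let $m=\max_{|\theta|=1}F(\theta)$, and let $g\ne0$. Along (1), the function $1/|\theta(s)|$ is concave, and*

$$
3F(g)/|g|^2\le\Lambda(g)\le3m|g|.
$$

*Proof.* Put $\varrho=1/|\theta|$. Euler's identity $\langle\theta,\nabla F\rangle=3F$ and Cauchy–Schwarz give

$$
\varrho'=-\frac{3F}{|\theta|^3}\ge-3m,\qquad\varrho''=\frac{27F^2-3|\theta|^2|\nabla F|^2}{|\theta|^5}\le0.
$$

Blow-up occurs when $\varrho$ reaches zero. The tangent line at $s=0$ gives the lower bound, and $\varrho'\ge-3m$ gives the upper bound. ∎

### A.2 Proof of the comparison lemma

The Gram matrix $(P^{-1}\langle S_x,S_{x'}\rangle)_{x,x'}$ is doubly stochastic, so it has norm one. Thus the first flattening of $T$ has norm at most one. The same holds for the other two by symmetry, and it follows that $\|T\|_F^2\le n$.

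For a Latin square, this Gram matrix is the identity. Moreover, for $u\in\mathcal H$, the matrix $\sum_xu_xS_x$ annihilates $\mathbf 1$ on both sides. In this case all three flattenings are isometries and $\|T\|_F^2=n$.

By Wick's formula, $\mathbb EQ_T(g)$ is a combination of diagrams without free half-edges, with nonnegative coefficients independent of $T$. Each such closed diagram has value $1$ for the scalar form. It has value $n$ for XOR, because connectedness forces all Walsh indices to agree. It remains to bound its value by $n$ in general.

A closed diagram has no loops. The union of any two color classes is a disjoint union of cycles, so there is no bridge. There is also no cut vertex, since a cut vertex of degree three is incident to a bridge.

A connected graph without a cut vertex has an ordering in which every vertex except the first and last has both an earlier and a later neighbor (Lempel et al., 1967). Contract the vertices in this order. The first gives a tensor of Euclidean norm $\|T\|_F$. Each intermediate vertex applies a flattening or its adjoint, tensored with an identity, and so cannot increase this norm. The last vertex takes an inner product with $T$. The absolute value of the diagram is thus at most $\|T\|_F^2\le n$. ∎

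**Moments of the Taylor coefficients.** We have $H(a)b=H(b)a$ and $\nabla F(\theta)=\frac12H(\theta)\theta$. Write $\theta(s)=\sum_{k\ge1}s^{k-1}\theta_k(g)$. Then

$$
\theta_1=g,\qquad(k-1)\theta_k=\frac12\sum_{i=1}^{k-1}H(\theta_i)\theta_{k-i}. \tag{2}
$$

So $\theta_k$ is a nonnegative combination of rooted trees. For each integer $p\ge1$, the expression $\operatorname{tr}H(\theta_k)^{2p}$ is positive: its diagrams are cycles with such trees attached.

For the scalar form, $H(a)$ is a traceless symmetric $3\times3$ matrix with $\|H(a)\|_F^2=2|a|^2$. Hence $\|H(a)\|\le2|a|/\sqrt3$. With $R=|\gamma|/\sqrt3$, induction in (2) gives $|\theta_k(\gamma)|\le\sqrt3R^k$. The scalar trace is therefore at most $6^pR^{2kp}$.

For $0<\nu<3/2$, the constant $A_\nu=\mathbb Ee^{\nu R^2}$ is finite, and $R^{2q}\le(q/(e\nu))^qe^{\nu R^2}$ for $q>0$. Lemma 1 now yields

$$
\mathbb E\|H(\theta_k)\|^{2p}\le n\,A_\nu\,6^p\Big(\frac{kp}{e\nu}\Big)^{kp}. \tag{3}
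$$

Take $k=\nu=1$ and $p=\lceil\log(en)\rceil$. Together with the bound $\|H(a)\|_F^2\le2|a|^2$, which follows from the flattening bounds, this gives

$$
h\le C\sqrt{\log(en)},\qquad h_*\le\sqrt2. \tag{4}
$$

### A.3 Extension to all orders and proof of Theorem 2

We use three classical facts.

1. **Kirszbraun's theorem.** A Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same Lipschitz constant.
2. **The Maurey–Pisier inequality** (Pisier, 1986). If $\psi$ is Lipschitz, $\mathbb E\psi(g)=0$, $\mathcal N$ is a seminorm and $\tilde g$ is an independent copy of $g$, then $\mathbb E\mathcal N(\psi(g))\le\frac\pi2\mathbb E\mathcal N(\psi'(g)\tilde g)$.
3. **Gaussian concentration.** A real $j$-Lipschitz function $\phi$ satisfies $\mathbb Ee^{t(\phi(g)-\mathbb E\phi)}\le e^{t^2j^2/2}$ for all real $t$. In particular, $\mathbb P(\phi(g)>\mathbb E\phi+jt)\le e^{-t^2/2}$ for $t\ge0$.

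Suppose that $\psi:\mathcal H^3\to\mathcal H^3$ is $j$-Lipschitz and has mean zero. Almost everywhere, $\psi'(g)/j$ has norm at most one, so it is a convex combination of orthogonal maps. Fact 2 and rotation invariance give $\mathbb E\|H(\psi(g))\|\le2jh$. The function $\|H(\psi(\cdot))\|$ is $jh_*$-Lipschitz, so Fact 3 gives

$$
\mathbb P\big(\|H(\psi(g))\|>j(2h+th_*)\big)\le e^{-t^2/2}. \tag{5}
$$

**Lemma 3 (Finitely many orders suffice).** *Fix an integer $K\ge0$ and positive numbers $a_1,\dots,a_K$. Let $\beta\ge2$, and let $B>0$ satisfy $B\ge2h+\beta h_*$. Define recursively*

$$
j_1=1,\qquad(k-1)j_k=\sum_{i=1}^{k-1}a_ij_{k-i},\qquad a_k=B\sqrt k\,j_k\quad(k>K).
$$

*If $\mu>0$ and $\sum_kj_k\mu^{1-k}<\infty$, then*

$$
\mathbb P(\Lambda(g)\ge\mu)\le\sum_{k=1}^K\mathbb P\big(\|H(\theta_k)\|>a_k\big)+2e^{-\beta^2/2}.
$$

*Proof.* Put $\mathcal G_0=\mathcal H^3$ and

$$
\mathcal G_k=\{g:\|H(\theta_i(g))\|\le a_i\text{ for all }i\le k\}.
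$$

We claim that $\theta_k$ is $j_k$-Lipschitz on $\mathcal G_{k-1}$. This is clear for $k=1$. For $g,\hat g\in\mathcal G_{k-1}$, write $\hat\theta_i=\theta_i(\hat g)$. Then

$$
H(\theta_i)\theta_{k-i}-H(\hat\theta_i)\hat\theta_{k-i}=H(\theta_i)(\theta_{k-i}-\hat\theta_{k-i})+H(\hat\theta_{k-i})(\theta_i-\hat\theta_i).
$$

By induction, this has norm at most $(a_ij_{k-i}+a_{k-i}j_i)|g-\hat g|$. Substitution into (2) proves the claim. Only the two endpoints are used, so $\mathcal G_{k-1}$ need not be convex.

Let $\mathcal E$ be the group of four linear maps that change the signs of an even number of the components $u,v,w$. Each $E\in\mathcal E$ preserves $F$. Hence $\theta_k(Eg)=E\theta_k(g)$ and $H(Ea)=EH(a)E$, so every $\mathcal G_k$ is invariant under $\mathcal E$.

Let $\psi_0$ be a $j_k$-Lipschitz extension of $\theta_k|_{\mathcal G_{k-1}}$, and set

$$
\psi(g)=\frac14\sum_{E\in\mathcal E}E\,\psi_0(Eg).
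$$

This map is $j_k$-Lipschitz and agrees with $\theta_k$ on $\mathcal G_{k-1}$. It has mean zero because $\sum_{E\in\mathcal E}E=0$. For $k>K$, inequality (5) with $t=\beta\sqrt k$ gives

$$
\mathbb P(\mathcal G_{k-1}\setminus\mathcal G_k)\le e^{-k\beta^2/2}.
$$

These probabilities sum to at most $2e^{-\beta^2/2}$.

Finally, suppose that $g$ lies in every $\mathcal G_k$. So does $0$, and therefore $|\theta_k(g)|\le j_k|g|$ for all $k$. The Taylor series converges uniformly on $[0,1/\mu]$ to a bounded solution of (1). Thus $\Lambda(g)<\mu$. ∎

*Proof of Theorem 2.* We may assume $T\ne0$. Take $K=0$ and $B=2h+\beta h_*$. Since $\sqrt i\le k-1$ for $i<k$, we have $j_k\le B\sum_{i<k}j_ij_{k-i}$. Hence $j_k\le\mathrm{Cat}_{k-1}B^{k-1}$, where $\mathrm{Cat}_k$ is the $k$-th Catalan number. As $\sum_{k\ge0}\mathrm{Cat}_k4^{-k}=2$, Lemma 3 applies with $\mu=4B$. ∎

### A.4 Proof of the universal upper bound

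Choose $r\in(0,1)$ and $\nu<3/2$ with $\nu r^2=3/2-\eta$. We may assume $\mu\ge1$ and $n\le e^{3\mu^2/2}$, since otherwise the claim is trivial for $C_\eta\ge e^{3/2}$.

Take $\beta=2\mu$. By (4), Lemma 3 allows $B=C_0\mu$ with an absolute constant $C_0$. Set

$$
M=3(1-r)^{-3},\qquad K=\big\lceil4(M+C_0)^2(M+1)^2\big\rceil,\qquad a_k=3(r\mu)^k\quad(k\le K).
$$

The integer $K$ depends only on $\eta$.

**Convergence of the series.** Put $\alpha_k=a_k\mu^{-k}$ and $J_k=j_k\mu^{1-k}$. The recursion becomes

$$
(k-1)J_k=\sum_{i<k}\alpha_iJ_{k-i},\qquad\alpha_k=\begin{cases}3r^k,&k\le K,\\C_0\sqrt k\,J_k,&k>K.\end{cases}
$$

For $k\le K$, its solution $J_k$ is the coefficient of $z^{k-1}$ in $(1-rz)^{-3}$. Thus $\sum_{k\le K}\alpha_k$ and $\sum_{k\le K}J_k$ are both at most $M$.

Let $\Sigma_N=\sum_{K<k\le N}\sqrt k\,J_k$. For $k>K$ we have $\sqrt k/(k-1)\le2/\sqrt K$. Therefore, for $N>K$,

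$$
\Sigma_N\le\frac2{\sqrt K}\Big(\sum_{i<N}\alpha_i\Big)\Big(\sum_{i<N}J_i\Big)\le\frac2{\sqrt K}(M+C_0\Sigma_{N-1})(M+\Sigma_{N-1}).
$$

Since $\Sigma_K=0$, the choice of $K$ gives $\Sigma_N\le1$ for all $N$ by induction. Hence $\sum_kJ_k<\infty$.

**The first $K$ orders.** Fix $k\le K$, and let $q=kp$ be the largest multiple of $k$ not exceeding $\nu r^2\mu^2$. If $q>0$, Markov's inequality and (3) give

$$
\mathbb P\big(\|H(\theta_k)\|>a_k\big)\le nA_\nu\Big(\frac q{e\nu r^2\mu^2}\Big)^q\le nA_\nu e^{-q}\le nA_\nu e^{K-\nu r^2\mu^2}.
$$

If $q=0$, the last expression is at least one, so the bound still holds. Lemma 3 now gives

$$
\mathbb P(\Lambda(g)\ge\mu)\le KA_\nu e^K\,n\,e^{-(3/2-\eta)\mu^2}+2e^{-2\mu^2}.
$$

This proves the tail bound. The statement about $\Lambda_D$ follows from a union bound over the neurons, with $\eta$ small in terms of $\delta$. ∎

### A.5 Proof of the universal lower bound

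**Small gradients are rare.** We first show that

$$
\mathbb Ee^{-|\nabla F(g)|^2/2}\le e^{-n/72}. \tag{6}
$$

Write $g=(u,v,w)$, let $M=T(u,\cdot,\cdot)$, and put $\phi(u)=\log\det(I+M^\top M)\ge0$. Since $|\nabla F(g)|\ge|Mw|$, integration over $w$ bounds the left side of (6) by $\mathbb Ee^{-\phi/2}\le\mathbb Ee^{-\phi/6}$.

The gradient of $\phi$ with respect to $M$ is $2M(I+M^\top M)^{-1}$, whose Frobenius norm is at most $\sqrt n$. The map $u\mapsto M$ is an isometry, so $\phi$ is $\sqrt n$-Lipschitz.

We have $\mathbb E\operatorname{tr}M^\top M=n$, and Lemma 1 gives $\mathbb E\operatorname{tr}(M^\top M)^2\le3n$. For $y\ge0$,

$$
\log(1+y)\ge\log(1+y/3)\ge y/3-y^2/18.
$$

Thus $\mathbb E\phi\ge n/6$. Gaussian concentration gives $\mathbb Ee^{-\phi/6}\le e^{-n/36+n/72}$, which proves (6).

**Long-lived trajectories have small gradients.** Let $s_0=2592$ and

$$
\mathcal A=\{g\ne0:\ s^\star(g)>s_0,\ |g|^2\le4n,\ F(g)\ge-n/s_0\}.
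$$

For $g\in\mathcal A$, the function $1/|\theta|$ is positive and concave on $[0,s_0]$. Hence $|\theta(s)|\le|g|/(1-s/s_0)$. For $0\le s\le1$, this implies

$$
|\theta(s)|^2\le|g|^2+24n/s_0\le16n.
$$

Lemma 2, applied with initial point $\theta(1)$, gives

$$
F(\theta(1))\le\frac{|\theta(1)|^2}{3(s_0-1)}\le\frac{11n}{s_0}.
$$

Consequently $\int_0^1|\nabla F(\theta(s))|^2ds=F(\theta(1))-F(g)\le12n/s_0$. By Jensen's inequality,

$$
e^{-|g|^2/2-18n/s_0}\le\int_0^1e^{-|\theta(s)|^2/2-|\nabla F(\theta(s))|^2/2}\,ds.
$$

**Volume preservation.** Since $\operatorname{tr}H=0$, the map $g\mapsto\theta(s)$ preserves Lebesgue measure, and it is injective on $\mathcal A$. Integrate the last inequality over $g\in\mathcal A$ and change variables for each $s$. By (6),

$$
e^{-18n/s_0}\,\mathbb P(\mathcal A)\le e^{-n/72},
$$

so $\mathbb P(\mathcal A)\le e^{-n/144}$.

Finally, $|g|^2$ has mean $3n$ and variance $6n$, while $\mathbb EF(g)^2=n$. Chebyshev's inequality gives

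$$
\mathbb P(s^\star>s_0)\le e^{-n/144}+(6+s_0^2)/n.
$$

This proves Theorem 3 with $c=1/s_0$. ∎

### A.6 Proof of Theorem 4(a) and (b)

Consider a fixed nonzero cubic form in a fixed dimension, with maximum $m$ on the unit sphere. By Lemma 2, we always have $\Lambda(g)\le3m|g|$. Also, $\Lambda(g)\ge3(1-\delta)m|g|$ whenever $g/|g|$ lies in a sufficiently small cap around a maximizer. The radius and direction of $g$ are independent, so

$$
\mathbb P(\Lambda(g)>\mu)=\exp\Big(-(1+o(1))\frac{\mu^2}{18m^2}\Big)\qquad(\mu\to\infty).
$$

The maximum of $N$ independent copies is therefore $(1+o(1))\sqrt{18m^2\log N}$ in probability.

For XOR, the signature flows of the $D$ neurons split into $nD$ independent copies of the flow of $uvw$. Here $m=3^{-3/2}$, so $18m^2=2/3$.

For addition modulo an odd $P$, the unitary Fourier transform gives

$$
T=\sum_{k=1}^{n/2}2\operatorname{Re}\big(\hat u_k\hat v_k\overline{\hat w_k}\big).
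$$

The real and imaginary parts of $(a,b,c)=\sqrt2(\hat u_k,\hat v_k,\hat w_k)$ are orthonormal coordinates. There are thus $nD/2$ independent blocks, each with form $2^{-1/2}\operatorname{Re}(ab\bar c)$. Here $m=2^{-1/2}3^{-3/2}$, so $18m^2=1/3$. ∎

### A.7 Proof of Theorem 4(c)

The lower bound follows from Theorem 3. For the upper bound, we show that with high probability the random square satisfies

$$
h\le C,\qquad h_*\le P^{-1/5}. \tag{7}
$$

Theorem 2 with $\beta=P^{1/5}$ and a union bound over $D\le\exp(P^{1/3})$ neurons then finish the proof.

View the random square as a set $\mathcal L\subset\Omega^3$. We use the following results.

- **Allsop and Morris (2026, Theorem 1.1).** There is an absolute constant $\Delta$ such that $\mathbb P(Q\subset\mathcal L)\le(\Delta/P)^{|Q|}$ for every partial Latin square $Q$ occupying at most $P/4$ rows and $P/4$ columns.
- **Park and Pham (2024, Theorem 1.2).** On the subsets of a finite set, let $\phi(Q)=\sup_b\sum_{e\in Q}b_e$, where $b$ ranges over a bounded, nonzero family of nonnegative vectors. Let $Q_\rho$ contain each element independently with probability $\rho\in(0,1)$. There is a family $\mathcal C$ with $\sum_{Q\in\mathcal C}\rho^{|Q|}\le1/2$ such that every set with $\phi\ge C\,\mathbb E\phi(Q_\rho)$ contains a member of $\mathcal C$.
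- **Latała (2005).** A $P\times P$ matrix $W$ with i.i.d. centered entries satisfies $\mathbb E\|W\|\le C\sqrt P\,(\mathbb EW_{11}^4)^{1/4}$.
- **Kwan and Sudakov (2018, Theorem 2).** With high probability, every box $I_1\times I_2\times I_3$ of volume $V$ contains $V/P+O(\sqrt V\log P+P\log^2P)$ entries of $\mathcal L$.

**The bound on $h$.** Let $\xi\sim N(0,I_P)$. Consider all arrays of the form

$$
\Xi_{xyz}=\mathbb E[\xi_x\,v_y(\xi)\,w_z(\xi)],
$$

where $v$ and $w$ are measurable maps into the unit ball of $\mathbb R^P$. This family is closed under negation. For any array $A$ with matrix slices $A_x$, choosing top singular vectors shows that

$$
\sup_\Xi\langle A,\Xi\rangle=\mathbb E_\xi\Big\|\sum_x\xi_xA_x\Big\|. \tag{8}
$$

Bessel's inequality gives $\|\Xi\|_F^2\le\sum_{y,z}\mathbb E[v_y^2w_z^2]\le1$. In particular, $|\Xi_e|\le1$ and $\sum_e|\Xi_e|\le P^{3/2}$.

Put $\phi(Q)=\sup_\Xi\sum_{e\in Q}|\Xi_e|$ and $\rho=2\Delta/P$. Let $\delta_e$ be the indicators of $Q_\rho$, and let $\varepsilon_e$ be independent random signs. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) each cost a factor of two, and give

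$$
\mathbb E\phi(Q_\rho)\le\rho P^{3/2}+4\,\mathbb E\sup_\Xi\sum_e\varepsilon_e\delta_e\Xi_e.
$$

By (8), the last expectation equals $\mathbb E\|W\|$, where $W_{yz}=\sum_x\xi_x\varepsilon_{xyz}\delta_{xyz}$. Given $\xi$, these entries are i.i.d. and centered. Their unconditional fourth moment is at most $3P\rho+3(P\rho)^2\le C$. Latała's bound and Jensen's inequality now give $\mathbb E\phi(Q_\rho)\le C\sqrt P$.

Take $\mathcal C$ from the Park–Pham theorem, and let $m=\lceil C_1\sqrt P\rceil$ with $C_1$ a large absolute constant. Every set with $\phi\ge m$ then contains a member of $\mathcal C$, and all members of $\mathcal C$ are nonempty.

For large $P$, split the rows and the columns into five groups each, of size at most $P/4$. Suppose that one of the 25 resulting blocks of $\mathcal L$ has $\phi\ge2m$. Deleting an entry lowers $\phi$ by at most one. We can therefore greedily find disjoint sets $Q_1,\dots,Q_k\in\mathcal C$ in that block with total size at least $m$.

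By the Allsop–Morris bound, any given such tuple occurs with probability at most $2^{-m}\prod_i\rho^{|Q_i|}$. The sum over all tuples is at most $2^{-m}\sum_{k\ge1}2^{-k}=2^{-m}$. Since $\phi$ is subadditive, we conclude that $\phi(\mathcal L)\le50m$ with high probability. By (8),

$$
\mathbb E_\xi\Big\|\sum_x\xi_xS_x\Big\|\le C\sqrt P.
$$

The matrix $T(\xi^\circ,\cdot,\cdot)$ is the compression of $P^{-1/2}\sum_x\xi_xS_x$ to $\mathcal H$, so its expected norm is at most $C$. The law of $\mathcal L$ is invariant under permuting the three coordinates, and

$$
\|H(u,v,w)\|\le\|T(u,\cdot,\cdot)\|+\|T(\cdot,v,\cdot)\|+\|T(\cdot,\cdot,w)\|. \tag{9}
$$

Thus $h\le C$ with high probability.

**The bound on $h_*$.** Suppose that a box of volume $V$ contains $N$ entries of $\mathcal L$. Then

$$
\sqrt P\,T(\mathbf 1_{I_1}^\circ,\mathbf 1_{I_2}^\circ,\mathbf 1_{I_3}^\circ)=N-V/P.
$$

Any two coordinates of an entry determine the third, so $N\le V^{2/3}$. Also $V/P\le V^{2/3}$. Use these bounds when $V\le P^{3/2}$, and the Kwan–Sudakov bound otherwise. In both cases,

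$$
|N-V/P|\le C\sqrt V\,P^{1/4}\log^2P.
$$

A vector with $a_1\ge\dots\ge a_P\ge0$ is a combination of the normalized indicators $\mathbf 1_{\{1,\dots,i\}}/\sqrt i$. Its coefficients are nonnegative and have sum

$$
\sum_ia_i(\sqrt i-\sqrt{i-1})\le|a|\sqrt{1+\log P}.
$$

Apply this decomposition, after reordering, to the positive and negative parts of three unit vectors. We obtain $|T(u,v,w)|\le CP^{-1/4}\log^{7/2}P$. Together with (9), this proves (7). ∎

### A.8 Proof of the early-loss theorem

Differentiating a diagram along (1) replaces one free half-edge by an edge to a new vertex, and sums over the choice of half-edge. Thus every derivative of $F(\theta(s))$ at zero is a positive expression. Lemma 1 gives the upper bounds and the equality for XOR. The $k$-th derivative is homogeneous of degree $k+3$ in $g$, so its mean vanishes for even $k$.

Now take a Latin square, whose flattenings are isometries. With $b=\nabla F(g)$, direct differentiation gives

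$$
\ell_1=\mathbb E|b|^2=3n,\qquad\ell_3=4\,\mathbb E|H(g)b|^2+12\,\mathbb EF(b).
$$

In an orthonormal basis of $\mathcal H$, define

$$
\zeta=\sum T_{xyz}\,T_{xy'z'}\,T_{x'yz'}\,T_{x'y'z}.
$$

Each of $u,v,w$ occurs twice in $F(b)$. There is only one Wick pairing, and it gives $\mathbb EF(b)=\zeta$.

Let $M_w=T(\cdot,\cdot,w)$ and $N_v=T(\cdot,v,\cdot)$. The first component of $H(g)b$ is $(M_wM_w^\top+N_vN_v^\top)u$. The two summands in this matrix are independent, and each has mean $I$. Wick's formula gives

$$
\mathbb E\operatorname{tr}(M_wM_w^\top)^2=\mathbb E\operatorname{tr}(N_vN_v^\top)^2=2n+\zeta.
$$

This component therefore has expected squared norm $6n+2\zeta$. The other two components give the same value, so

$$
\ell_3=4(18n+6\zeta)+12\zeta=72n+36\zeta.
$$

It remains to compute $\zeta$. On $\mathbb R^P$, the array $P^{-1/2}S_x(y,z)$ is the orthogonal direct sum of $T$ and $(\mathbf 1/\sqrt P)^{\otimes3}$. The same contraction of this array therefore equals $\zeta+1$. In the standard basis, it equals

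$$
P^{-2}\,\#\{(x,y,x',y'):\ x*y=x'*y',\ \ x*y'=x'*y\},
$$

where $*$ is the operation of the square. There are $P^2$ solutions with $(x,y)=(x',y')$. Every other solution is one of the four orderings of an intercalate. Hence $\zeta=4N_2/P^2$, which completes the proof. ∎
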